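\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Subspace Recovery with Adaptive Sampling:\\ A Square-Root Law for Unions of Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal lies in one of $T$ known subspaces of dimension $k$ and makes at least a fixed angle with each of the others. We ask how many noisy linear samples are needed to identify that subspace when the sampling vectors can be designed freely. Maximum likelihood decoding requires more than $k$ samples, and testing the subspaces one at a time requires about $T$. We show that if the sampling vectors may depend on earlier samples, then $\mathcal O(\sqrt{T\log k})$ samples suffice at constant signal-to-noise ratio (SNR), for every union of subspaces. Two rounds of sampling and one convex program achieve this up to further logarithmic factors. The square root is optimal: for a random union, the least number of samples over all adaptive schemes has the exact order $(1+1/\mathrm{SNR})\sqrt{k\log(1+T/k)}$. On the same union, every nonadaptive operator needs order $\min\{T,\sqrt{k\log T}\}$ samples, even without noise. Thus adaptivity gives a quadratic saving when the subspaces are large. Our bounds determine the worst-case cost of subspace recovery over all linear sampling schemes within a factor $\sqrt{\log k}$, and within a constant factor when $k\log k\le T\le e^{ck}$. We also treat block sparse signals over redundant families of subspaces.
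\end{abstract}

{\bf\emph{Index terms}- Union of subspaces, subspace recovery, adaptive sampling, compressive classification, block sparsity}

\section{Introduction}
Compressive sensing reconstructs a structured signal from few linear samples \cite{CT,Don}. Many signal structures can be described as a union of $T$ subspaces of dimension $k$ \cite{LD,EM}, and $\mathcal O(k+\log T)$ random samples then permit stable reconstruction \cite{BD}.

In tasks such as spectrum sensing and classification, only the index of the subspace matters. Wimalajeewa, Eldar and Varshney \cite{WEV} called this problem \emph{subspace recovery} and asked how much cheaper it is than reconstruction. Extending the support recovery analysis of \cite{Wai}, they showed that the maximum likelihood (ML) decoder succeeds with $k$ samples plus a term that depends on the SNR and on the number of competing subspaces. This decoder cannot go below $k$ samples, because a generic operator with at most $k$ rows maps every subspace onto the whole sample space. The index, however, consists of only $\log_2T$ bits. The cost of finding it with the best possible sampling operator is therefore a separate question.

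Two ways of going below $k$ are known. One designed sample can test one subspace, so $T-1$ samples suffice in the absence of noise \cite{RRCR}. Alternatively, the energy of the signal in every subspace can be estimated from $\mathcal O(\sqrt k\log T)$ random samples \cite{Raz,GS}. Adaptive designs have been proposed and tested on Gaussian mixtures \cite{DYCS}. We know of no earlier guarantee for general unions that improves on $\min\{T,\sqrt k\}$ by more than logarithmic factors.

In this paper, we determine the optimal number of samples up to logarithmic factors. It is $\min\{T,\sqrt k\}$ for nonadaptive operators and $\min\{\sqrt T,\sqrt k\}$ for adaptive ones. The adaptive upper bound assumes nothing about the arrangement of the subspaces. It says that an unstructured list of $T$ subspaces can be searched with about $\sqrt T$ ordinary linear samples, a rate familiar from quantum search \cite{Gro}.

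The scheme works as follows. A first round of $m$ random samples produces a vector $z$ that is useless as an estimate of the signal $x$, but is accurate to $1/\sqrt m$ along any fixed direction. Let $P_j$ be the projector onto the $j$-th subspace. One further sample, taken with the vector $\sum_jh_jP_jz$, returns approximately $\sum_jh_j\|P_jx\|^2$. Feedback thus gives \emph{linear} access to the $T$ \emph{quadratic} quantities that decide membership. The vector of these energies is not sparse, but it always lies in a convex set of small Gaussian width, and can be compressed for that reason. For the converse, we must handle samplers that rule out any chosen subspace with one noiseless sample. We show that every sequence of sampling vectors is informative about only a small fraction of the subspaces.

Section \ref{sec:form} formulates the problem and summarizes the results. Section \ref{sec:gen} gives the sampling schemes for general unions, and Section \ref{sec:low} gives the necessary conditions. Structured unions are treated in Section \ref{sec:block}, and related work is discussed in Section \ref{sec:comp}.

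We use the following notation. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Further, $[T]=\{1,\dots,T\}$, $a_+=\max\{a,0\}$, and $e_j$ is a standard basis vector. A Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants. The relations $\lesssim$, $\asymp$ and $\mathcal O(\cdot)$ hide constants that depend only on the parameters $\epsilon$ and $\delta$ fixed below. Finally,
\[
\Psi(k,T)=\sqrt{k\log(1+T/k)} ,
\]
which is of order $\sqrt T$ for $T\le k$ and of order $\sqrt{k\log(eT/k)}$ for $T\ge k$.

\section{Problem Formulation}\label{sec:form}
\subsection{Union of subspaces}
Let $\mathcal X=\bigcup_{j=1}^T\mathcal S_j$ be a union of $T\ge2$ distinct $k$-dimensional subspaces of a real Hilbert space. We identify their span with $\R^N$, so that $2\le N\le kT$. Fix $0<\epsilon\le1/2$. The signals to be assigned to $\mathcal S_i$ form the set
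\[
\mathcal X_i=\{x\in\mathcal S_i:\ \|x\|\ge1,\ \dist(x,\mathcal S_j)\ge\epsilon\|x\|\text{ for all }j\ne i\}.
\]
The subspaces may intersect. Only the signal has to be separated from the competing subspaces.

\subsection{Observation model: Adaptive linear sampling}
We observe
\begin{equation}\label{eq:obs}
y_t=\ip{a_t}{x}+w_t,\qquad \|a_t\|^2\le N,\qquad t=1,\dots,M,
\end{equation}
where the $w_t\sim\mathcal N(0,\sigma^2)$ are independent. The constraint on $a_t$ is the mean energy of a Gaussian sampling vector, so that $\mathrm{SNR}=1/\sigma^2$ is the per-sample SNR of random sampling for a unit signal. The noiseless case $\sigma=0$ is included.

A \emph{scheme} chooses the vectors $a_t$ and then outputs an index $\hat i$. It knows $\mathcal X$ and $\sigma$, and may use randomness independent of $x$. It has $r$ \emph{rounds} if the samples are taken in $r$ batches and the vectors of each batch depend only on that randomness and on earlier batches. A one-round scheme is a nonadaptive sampling operator followed by an arbitrary decoder.

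\subsection{Subspace recovery}
Fix an error probability $0<\delta\le1/3$.
\begin{definition}
$M_r(\mathcal X)$ is the least $M$ for which some $r$-round scheme has $\Pr(\hat i\ne i)\le\delta$ for every $i$ and every $x\in\mathcal X_i$. We write $r=\infty$ when the number of rounds is unrestricted. The supremum of $M_r(\mathcal X)$ over all unions with given $k$ and $T$ is $M_r(k,T)$.
\end{definition}

We address three questions.
\begin{itemize}
\item How many samples does subspace recovery require when both the sampler and the decoder are optimal?
\item How much is gained by designing the operator, and how much by adapting it?
\item Can the optimal rate be approached by a tractable method with few rounds?
\end{itemize}
Our answers are summarized by the following bounds. There are absolute constants $T_0,c_0>0$ such that, for $T_0\le T\le e^{c_0k}$ and all $\sigma\ge0$,
\begin{align}
\Psi(k,T)\ &\lesssim\ \frac{M_\infty(k,T)}{1+\sigma^2}\ \lesssim\ \Psi\big(k,T\log(ek)\big),\label{eq:main1}\\
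\min\{T,\sqrt{k\log T}\}\ &\lesssim\ \frac{M_1(k,T)}{1+\sigma^2}\ \lesssim\ \min\{T\log T,\sqrt{k\log T}\}.\label{eq:main2}
\end{align}
The two sides of \eqref{eq:main1} differ by a factor of at most $\sqrt{\log(ek)}$, and have the same order when $T\ge k\log k$. For the random unions of Section \ref{sec:low}, the left side is the exact order throughout the range. The two sides of \eqref{eq:main2} have the same order when $T\ge\sqrt{k\log k}$, and its left side is always the exact order when $\sigma=0$. Two rounds attain \eqref{eq:main1} up to logarithmic factors.

\section{Subspace Recovery with General Unions}\label{sec:gen}
\subsection{Reduction to noiseless samples}
Measurement noise can be moved into the signal. For nonadaptive operators, this relation is known as noise folding \cite{AE}.

\begin{lemma}\label{lem:noise}
Consider a scheme that takes $M$ noiseless samples with vectors of any norm, and let $\rho\ge1$ be an integer. Its run on
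\[
x'=x+\sigma g/\sqrt{\rho N},
\]
where $g$ is an independent Gaussian vector, can be simulated exactly with at most $\rho M$ samples \eqref{eq:obs} of $x$, in the same number of rounds.
\end{lemma}
\begin{proof}
Apply the Gram--Schmidt procedure to the requested vectors as they arrive, obtaining orthonormal vectors $q_1,q_2,\dots$. It suffices to supply the numbers $\ip{q_s}{x'}$. Each $q_s$ is determined by the past and is orthogonal to its predecessors, so $\ip{q_s}{g}$ is $\mathcal N(0,1)$ conditionally on the past. Take $\rho$ samples of $x$ with the vector $\sqrt Nq_s$, average them, and divide by $\sqrt N$. The result has the required conditional law $\mathcal N(\ip{q_s}{x},\sigma^2/(\rho N))$.
\end{proof}

We say that a nonzero vector $x$ has \emph{gap $\alpha$ at $i$} if
\begin{equation}\label{eq:gap}
\|P_ix\|^2\ge\|P_jx\|^2+\alpha\|x\|^2\qquad\text{for all }j\ne i .
\end{equation}
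Let $x\in\mathcal X_i$ and $\rho=1+\lceil32\sigma^2/(\delta\epsilon^2)\rceil$. By Markov's inequality, $\|x'-x\|\le\epsilon\|x\|/4$ with probability at least $1-\delta/2$. In that case, for $j\ne i$,
\[
\|P_ix'\|^2-\|P_jx'\|^2=\dist(x',\mathcal S_j)^2-\dist(x',\mathcal S_i)^2\ge\Big(\frac9{16}-\frac1{16}\Big)\epsilon^2\|x\|^2\ge\frac{\epsilon^2}4\|x'\|^2 .
\]
Hence, at the price of a factor $\rho\lesssim1+\sigma^2$, it is enough to find $i$ from noiseless samples of a vector with gap $\epsilon^2/4$, with error probability $\delta/2$. Such a vector need not lie in the union, so the schemes below also tolerate model mismatch.

\subsection{Estimating all subspace energies in two rounds}
For $J\subseteq[T]$ and a Gaussian vector $g$, define
\[
\nu(J)=\Big\|\sum_{j\in J}P_j\Big\|,\qquad \omega(J)^2=\E\Big\|\sum_{j\in J}g_jP_j\Big\|^2 .
\]
The number $\nu(J)\in[1,|J|]$ measures the overlap of the subspaces, and equals one when they are orthogonal. Let $N_J\le\min\{N,k|J|\}$ be the dimension of their span. The tail bound for matrix Gaussian series \cite{Tro} states that $\Pr(\|\sum_{j\in J} g_jP_j\|\ge s)\le2N_Je^{-s^2/(2\nu(J))}$. Integrating it, and using $\E(\sum g_jP_j)^2=\sum P_j$ with Jensen's inequality, gives
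\begin{equation}\label{eq:width}
\nu(J)\le\omega(J)^2\le2\nu(J)\log(2eN_J).
\end{equation}
The energy vector $v=(\|P_jx\|^2)_{j\in J}$ belongs to $\|x\|^2K$, where
\[
K=\{(\tr P_jZ)_{j\in J}:\ Z=Z^\top,\ \|Z\|_*\le1\}.
\]
Algorithm \ref{alg} estimates $v$ from $3m$ noiseless samples. Step 4 is a semidefinite program of size polynomial in $N$, $|J|$ and $m$.

\begin{algorithm}[ht]
\caption{Two-round estimation of the subspace energies}\label{alg}
Input: an index set $J$ and an integer $m$.
\begin{enumerate}
\item Draw independent Gaussian matrices $A\in\R^{m\times N}$ and $G,H\in\R^{m\times J}$.
\item First round: acquire $y=Ax$. Set $z=A^\top y/m$ and $\hat r=2\|y\|^2/m$.
\item Second round: sample with the $2m$ vectors $\sum_{j}G_{tj}P_jz$ and $\sum_{j}H_{tj}P_jz$, $t\in[m]$. This yields $Gu$ and $Hu$, where $u_j=\ip{P_jz}{x}$.
\item Let $\hat v$ minimize $\|Gu-Gv'\|$ over $v'\in\hat rK$.
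\item Output $\tilde v=\hat v+H^\top(Hu-H\hat v)/m$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:est}
Let $x\in\R^N$ and $0<\beta<1$. There is an event $\mathcal E$ of probability at least $1-\beta-2e^{-cm}$ such that, for each $j\in J$ and $1\le t\le m$, the probability that $\mathcal E$ holds and
\begin{equation}\label{eq:est}
|\tilde v_j-v_j|>C\|x\|\sqrt{\frac{v_jt}m}+C\,\frac{\omega(J)\sqrt t}{\beta m}\,\|x\|^2
\end{equation}
is at most $4e^{-t}$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

The term of \eqref{eq:est} that involves the size of the union decays as $1/m$. Each of steps 4 and 5 contributes a factor $1/\sqrt m$, and this produces the square root.

\begin{theorem}\label{thm:two}
Let $\nu=\nu([T])\le T$ and $0<\alpha<1$. For every union and every $x\in\R^N$, two rounds with
\[
\mathcal O\big(\alpha^{-1}\sqrt{\nu\log N\log T}+\alpha^{-2}\log T\big)
\]
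noiseless samples estimate all $T$ energies $\|P_jx\|^2$ within $\alpha\|x\|^2$, with probability at least $1-\delta$. Consequently,
\[
M_2(\mathcal X)\lesssim(1+\sigma^2)\sqrt{\nu\log N\log T}.
\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:est} with $J=[T]$, $\beta=\delta/4$ and $t=\log(16T/\delta)$. Take $m$ to be a large multiple of $\omega(J)\sqrt t/(\alpha\beta)+t/\alpha^2$. A union bound and \eqref{eq:width} give the first claim.

For the second, use accuracy $\epsilon^2/12$ and error probability $\delta/2$, and output the index of the largest estimate. The term $\log T$ is absorbed: taking traces gives $\nu\ge T/N$, so $\log T\le\log\nu+\log N\lesssim\nu\log N$.
\end{proof}

\subsection{Successive elimination}
With more rounds, the factor $\sqrt{\log T}$ disappears. When $T$ is large, we first shorten the list by random sampling. In the next two lemmas, $x$ has gap $\alpha=\epsilon^2/4$ at $i$ and the samples are noiseless.

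\begin{lemma}\label{lem:elim}
Suppose that $\omega(J)^2\le\Lambda|J|$ whenever $|J|\le n$. Given a list of $n$ indices containing $i$, an adaptive scheme with $\mathcal O(\sqrt{\Lambda n})$ samples finds $i$ with probability at least $1-\delta/4$. It uses $\mathcal O(\log\log(n+2))$ rounds.
\end{lemma}

\begin{lemma}\label{lem:list}
Let $1\le n\le T$ and $h=\log(eT/n)$. One round of $\mathcal O(\sqrt{kh}+h)$ Gaussian samples gives a list of $n$ indices that contains $i$ with probability at least $1-\delta/4$.
\end{lemma}
\begin{proof}[Proof of Lemmas \ref{lem:elim} and \ref{lem:list}]
See Appendix B.
\end{proof}

\begin{theorem}\label{thm:up}
For every union of $T$ subspaces of dimension $k$ and every $\sigma\ge0$,
\[
M_\infty(\mathcal X)\lesssim(1+\sigma^2)\Big(\Psi\big(k,T\log(ek)\big)+\log T\Big)\lesssim(1+\sigma^2)\sqrt{T\log(ek)} .
\]
If $\log T\le k$, the upper bounds in \eqref{eq:main1} and \eqref{eq:main2} hold. If $\sigma=0$, then also $M_1(\mathcal X)\le T$.
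\end{theorem}
\begin{proof}
Put $\ell=\log(ek)$ and $n=\min\{T,\lceil k/\ell\rceil\}$, so that $n\le k$ and $n\ell\le2k$. By \eqref{eq:width}, Lemma \ref{lem:elim} applies with $\Lambda=4\ell$. If $n=T$, its cost is of order $\sqrt{T\ell}\asymp\Psi(k,T\ell)$. Otherwise $T\ell\ge k$, and we apply Lemma \ref{lem:list} first, with $h\le\log(eT\ell/k)$. The total cost is then $\mathcal O(\sqrt{kh}+h+\sqrt k)$. This proves the first display.

If $\log T\le k$, then $\log T\lesssim\Psi(k,T)$, as one sees by treating $T\le k^2$ and $T>k^2$ separately. This gives the upper bound in \eqref{eq:main1}.

For one round, Lemma \ref{lem:list} with $n=1$ costs $\mathcal O(\sqrt{k\log T})$. Alternatively, $\mathcal O(\log T)$ Gaussian sampling vectors in each $\mathcal S_j$ estimate all energies within $\alpha\|x\|^2/3$, by \eqref{eq:bern} below. Finally, if $\sigma=0$, take one uniformly random unit vector in each $\mathcal S_j^\perp$. Almost surely, the $j$-th sample vanishes exactly when $j=i$.
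\end{proof}

\section{Necessary Conditions and Random Unions}\label{sec:low}
Let $U_1,\dots,U_T$ be independent Haar distributed $k\times k$ orthogonal matrices. The \emph{random union} consists of their graphs,
\[
\mathcal S_i=\{(p,U_ip):p\in\R^k\}\subset\R^{2k},\qquad R_i=2P_i-I=\begin{pmatrix}0&U_i^\top\\U_i&0\end{pmatrix}.
\]
The scheme is designed after the $U_i$ have been drawn. We therefore need bounds that hold for all sampling operators at once.

\begin{lemma}\label{lem:geom}
There is an absolute constant $C_1$ such that the following holds with probability at least $1-3e^{-k}$. Let $m\ge1$ be any integer, let $J\subseteq[T]$ have any size $n\ge1$, and put
\[
\Phi=\frac{C_1}k\big(nm+mk+n\log(eT/n)\big).
\]
Let $F$ be any matrix with rows $f_t\in\R^{2k}$, in any finite number, such that $\|F\|\le1$ and $\|F\|_F^2\le m$. Put $X_i=FR_iF^\top$. Then, for all vectors $b_t$ of norm at most one,
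\begin{align}
\sum_{i\in J}\|X_i\|_F^2&\le\Phi+C_1nm^2/k,\label{eq:g1}\\
\sum_{i\in J}\big(\|X_i\|-\tfrac18\big)_+^2&\le\Phi,\label{eq:g2}\\
\sum_{i\in J}\sum_t\ip{f_t}{R_ib_t}^2&\le\Phi.\label{eq:g3}
\end{align}
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

The matrix $X_i$ describes how hypothesis $i$ changes the covariance of the whitened samples, and it governs the nonadaptive problem. Inequality \eqref{eq:g3} limits the extra information that is gained by aiming a sample with the help of earlier ones.

\begin{theorem}\label{thm:low}
There are absolute constants $T_0,c_0>0$ such that, if $T_0\le T\le e^{c_0k}$, then with probability at least $1-Ce^{-ck}$ the random union satisfies, for every $\sigma\ge0$,
\begin{align}
M_\infty(\mathcal X)&\asymp(1+\sigma^2)\sqrt{k\log(1+T/k)},\label{eq:exact}\\
M_1(\mathcal X)&\ge c\,(1+\sigma^2)\min\{T,\sqrt{k\log T}\}.\label{eq:one}
\end{align}
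\end{theorem}
\begin{proof}
The lower bounds are proved in Appendix D. For the upper bound, let $n=\min\{k,T\}$ and $h=\log(eT/n)$. By \eqref{eq:g3} with $m=1$, we have $\sum_{j\in J}\ip f{R_jb}^2\le3C_1h$ for all unit vectors $f,b$ and all $|J|\le n$. By Cauchy--Schwarz,
\[
\Big\|\sum_{j\in J}g_jR_j\Big\|^2\le3C_1h\sum_{j\in J}g_j^2 .
\]
Since $P_j=(I+R_j)/2$, Lemma \ref{lem:elim} applies with $\Lambda=(1+3C_1)h$. If $T\le k$, then $h=1$ and the cost is $\mathcal O(\sqrt T)$. Otherwise, Lemmas \ref{lem:list} and \ref{lem:elim} together cost $\mathcal O(\sqrt{kh})$. Lemma \ref{lem:noise} supplies the factor $1+\sigma^2$.
\end{proof}

Theorems \ref{thm:up} and \ref{thm:low} prove \eqref{eq:main1} and \eqref{eq:main2}. For example, when $k\ge T^2$ and $\sigma=0$, the random union has $M_1\asymp T$ and $M_\infty\asymp\sqrt T$.

\section{Subspace Recovery from Structured Unions}\label{sec:block}
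In the block sparse model of \cite{EM,WEV}, the signal lies in a direct sum $\bigoplus_{j\in\mathcal U}\mathcal V_j$ of $k_0$ out of $L$ subspaces of dimension $d$. The separation $\epsilon$ then decreases with $k_0$, and it is better to apply Algorithm \ref{alg} to the $L$ blocks than to their $\binom L{k_0}$ sums. We allow the blocks to be redundant, so $Ld$ may exceed the dimension $N$ of their span. In this section, $P_j$ projects onto $\mathcal V_j$ and $\nu=\|\sum_{j=1}^LP_j\|$.

\begin{corollary}\label{cor:block}
Fix $0<\gamma\le1$ and let $d\ge\log L$. Suppose that $\|x\|\ge1$, and that $\lambda=\min_{j\in\mathcal U}\|P_jx\|$ satisfies
\[
\lambda^2\ge\gamma\|x\|^2/k_0,\qquad\max_{j\notin\mathcal U}\|P_jx\|\le\lambda/2 .
\]
Then two rounds with $\mathcal O\big((1+\sigma^2)k_0\sqrt{\nu\log N\log L}\big)$ samples recover $\mathcal U$ with probability at least $1-\delta$. The implied constant depends only on $\gamma$ and $\delta$.
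\end{corollary}
\begin{proof}
Use Lemma \ref{lem:noise}. Since $d\ge\log L$ and $k_0d\le N$, the bound \eqref{eq:chi} below gives $\max_j\|P_j(x'-x)\|^2\lesssim\sigma^2/(\rho k_0)$ and $\|x'-x\|^2\lesssim\sigma^2/\rho$, with probability at least $1-\delta/4$. For a suitable $\rho$ of order $1+\sigma^2$, we then have $\|x'\|\le2\|x\|$, $\|P_jx'\|\ge0.9\lambda$ on $\mathcal U$, and $\|P_jx'\|\le0.6\lambda$ off $\mathcal U$.

Apply Lemma \ref{lem:est} to $x'$ with $\beta=\delta/4$ and $t=\log(16L/\delta)$. By the inequality of arithmetic and geometric means, the right side of \eqref{eq:est} is at most
\[
v_j/10+C\big(t+\omega([L])\sqrt t/\beta\big)\|x'\|^2/m .
\]
The second term is at most $\lambda^2/10$ for some $m$ of order $k_0\sqrt{\nu\log N\log L}$. All estimates on $\mathcal U$ then exceed $0.6\lambda^2$, and all others are below $0.5\lambda^2$. We output the indices of the $k_0$ largest.
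\end{proof}

The block size enters this bound only through $\log N$, whereas the ML decoder needs more than $k_0d$ samples.

\section{Comparison with Existing Results}\label{sec:comp}
\subsection{Existing results for subspace recovery and classification}
The sufficient condition of \cite{WEV} has the form $M>k+\eta\log(\bar T_0)/f(\mathrm{SNR})$, with $\bar T_0\le T$. It applies to a given operator, and at high SNR it tolerates very small angles. Our results fix the angle and optimize the operator.

Reboredo \emph{et al.} \cite[Proposition 5]{RRCR} showed that $\min\{T-1,k+1\}$ designed samples classify generic low-rank Gaussian sources as the noise vanishes. By \eqref{eq:one}, the order $T$ cannot be improved in general by a nonadaptive design when $k\ge T^2$, even if an error probability of $1/3$ is allowed. Theorem \ref{thm:two} shows that one round of feedback nearly takes its square root. The following table gives the exponent of $k$ in the worst-case number of noiseless samples when $T=k^\theta$, for fixed $\theta>0$.

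\begin{center}
\begin{tabular}{lc}
\hline
Method & Exponent\\\hline
ML decoding \cite{WEV} & $1$\\
One-versus-all design \cite{RRCR} & $\min\{\theta,1\}$\\
Random sketch \cite{GS} & $1/2$\\
Optimal nonadaptive scheme, by \eqref{eq:main2} & $\min\{\theta,1/2\}$\\
Optimal adaptive scheme, by \eqref{eq:main1} & $\min\{\theta,1\}/2$\\\hline
\end{tabular}
\end{center}

\subsection{Existing results for quadratic forms and adaptive sensing}
Raz \cite{Raz} found the square-root dependence on the dimension for the vector in subspace problem. Gosset and Smolin \cite[Lemma 1]{GS} achieved it with a linear sketch, for any quadratic form of rank $k$. Lemma \ref{lem:list} is a Gaussian form of their idea with a sharper tail bound, and we do not claim its principle as new.

Theorem \ref{thm:two} is a counterpart of shadow tomography \cite{Aar}, with linear samples of a vector in place of copies of a quantum state. The compressibility of a long list of quadratic forms also underlies that work. Random reflections were used for lower bounds on single-copy quantum measurements in \cite{CCHL}. Gaussian pairs $(p,Up)$ appear in the Forrelation problem \cite{AA,Tal}, where there is one matrix $U$ and the queries are coordinates. Theorem \ref{thm:low} allows arbitrary sampling vectors, for which a single matrix $U$ is trivial to test.

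For sparse recovery, adaptivity saves logarithmic factors \cite{IPW,ACD}. A polynomial saving for a specially constructed action set in linear bandits is given in \cite{MXJ}. By contrast, our square-root bound holds for every union. Among our tools, step 4 of Algorithm \ref{alg} is constrained least squares as analyzed in \cite{LMPV}, step 5 is a debiasing step in the spirit of \cite{ZZ}, and Lemma \ref{lem:elim} adapts median elimination \cite{EMM}.

\section{Conclusion}
We determined, up to logarithmic factors, the number of linear samples needed for subspace recovery in the worst case over unions. With adaptive sampling it is the square root of the smaller of the dimension and the number of subspaces. For random unions we obtained the exact order in $k$, $T$ and the SNR.

Two questions remain. We do not know whether the factor $\log(ek)$ in \eqref{eq:main1} is necessary for some unions. Removing it would give a bound of $\mathcal O(\sqrt T)$ in every dimension. We have also treated the angle $\epsilon$ as a constant, and have not determined the optimal dependence on it.

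\section*{Appendix A}
\subsection*{Proof of Lemma \ref{lem:est}}
We use two standard facts about a Gaussian matrix $G$ with $m$ rows. For fixed vectors $p,q$ and $0<t\le m$, Bernstein's inequality \cite[Theorem 4.2]{LMPV} gives
\begin{equation}\label{eq:bern}
\Pr\Big(\big|\tfrac1m\ip{Gp}{Gq}-\ip pq\big|>C\|p\|\|q\|\sqrt{t/m}\Big)\le2e^{-t}.
\end{equation}
For a bounded set $K$, the deviation inequality \cite[Theorem 1.1]{LMPV} gives
\[
\E D\le C\,\E\sup_{q\in K}|\ip gq|,\qquad\text{where }D=\sup_{q\in K}\big|\|Gq\|-\sqrt m\|q\|\big| .
\]
For our set $K$, the duality of the nuclear and operator norms shows that $\sup_{q\in K}|\ip gq|=\|\sum g_jP_j\|$. Hence $\E D\le C\omega$, where $\omega=\omega(J)$.

The algorithm is homogeneous, so assume that $\|x\|=1$. Then $v\in K$. Moreover, $u_j=\ip{AP_jx}{Ax}/m$ has mean $v_j$ and variance $(v_j+v_j^2)/m\le2v_j/m$. Since $\sum_jv_j\le\nu(J)\le\omega^2$,
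\begin{equation}\label{eq:uv}
\E\|u-v\|^2\le2\omega^2/m .
\end{equation}

We have $1\le\hat r\le3$ with probability at least $1-2e^{-cm}$. In that case $v$ is feasible in step 4, and $\hat v-v\in4K$ because $K$ is convex and symmetric. The optimality of $\hat v$ gives
\[
\sqrt m\|\hat v-v\|\le\|G(\hat v-v)\|+4D\le2\|G(u-v)\|+4D .
\]
Therefore
\[
\|u-\hat v\|\le\Delta:=\|u-v\|+\frac{2\|G(u-v)\|+4D}{\sqrt m}.
\]
The matrix $G$ is independent of $u$, so \eqref{eq:uv} gives $\E\Delta\le C\omega/\sqrt m$. Let $\mathcal E$ be the event that $1\le\hat r\le3$ and $\Delta\le C\omega/(\beta\sqrt m)$. By Markov's inequality it has the stated probability, and it depends only on $A$ and $G$.

Finally, write
\[
\tilde v_j-v_j=(u_j-v_j)+\Big(\tfrac1m\ip{He_j}{H(u-\hat v)}-\ip{e_j}{u-\hat v}\Big).
\]
Apply \eqref{eq:bern} to the first term, with the matrix $A$ and the vectors $P_jx$ and $x$. Apply it to the second term conditionally on $(A,G)$, with the matrix $H$. On $\mathcal E$, the two resulting bounds are the two terms of \eqref{eq:est}. \qed

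\section*{Appendix B}
In this appendix, $\|x\|=1$ and $\eta=\delta/40$.

\subsection*{Proof of Lemma \ref{lem:elim}}
For $s\ge0$, put $p_s=2^{-2^s}$ and $n_s=\lceil2p_sn\rceil$. Then $n_0=n$, and $n_{s+1}=\lceil p_sn_s\rceil$ because $1/p_s$ is an integer. While $n_s\ge2$, stage $s$ runs Algorithm \ref{alg} with fresh randomness on the current list of $n_s$ indices. It keeps the $n_{s+1}$ indices with the largest estimates. We use
\[
\beta=\eta2^{-s},\qquad t_s=\log\frac1{\eta p_s^2},\qquad m_s=\bigg\lceil C'\Big(\frac{\sqrt{\Lambda n_st_s}}{\alpha\beta}+\frac{t_s}{\alpha^2}\Big)\bigg\rceil .
\]
For a large constant $C'$, the right side of \eqref{eq:est} is at most $\alpha/3$, and $\Pr(\mathcal E^c)\le2\eta2^{-s}$.

Call an estimate bad if its error exceeds $\alpha/3$. By \eqref{eq:gap}, the index $i$ is discarded only if its own estimate is bad or at least $p_sn_s$ other estimates are bad. Lemma \ref{lem:est} and Markov's inequality bound the conditional probability of losing $i$ at this stage by
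\[
2\eta2^{-s}+4\eta p_s^2+4\eta p_s\le5\eta2^{-s}.
\]
The sum over $s$ is at most $10\eta=\delta/4$.

At every executed stage, $2p_sn>1$. Hence $n_s\le4p_sn$ and $2^s<\log_2(2n)$, which also bounds the number of rounds. Since $t_s\lesssim2^s$, the number of samples satisfies
\[
3\sum_sm_s\lesssim\sqrt{\Lambda n}\sum_{s\ge0}2^{3s/2}\sqrt{p_s}+\log(2n)\lesssim\sqrt{\Lambda n}.
\]
The last step uses $\Lambda\ge1$, which follows from the hypothesis with $|J|=1$. \qed

\subsection*{Proof of Lemma \ref{lem:list}}
We use the chi-squared tail bounds \cite{LM}
\begin{equation}\label{eq:chi}
\Pr(\chi_k^2\ge k+2\sqrt{kt}+2t)\le e^{-t},\qquad\Pr(\chi_k^2\le k-2\sqrt{kt})\le e^{-t}.
\end{equation}
Acquire $y=Ax$ with a Gaussian $m\times N$ matrix, put $z=A^\top y/\|y\|$, and list the $n$ indices with the largest $\|P_jz\|$.

The matrix $A(I-xx^\top)$ is independent of $y$. Hence $z$ has the law of $sx+g$, where $g$ is a Gaussian vector independent of $y$ and $s=\|y\|-\ip gx$. We have $s\ge\sqrt m/2$ with probability at least $1-2e^{-cm}$. For each $j$, with probability at least $1-4e^{-t}$,
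\[
\big|\|P_jz\|^2-k-s^2\|P_jx\|^2\big|=\big|2s\ip g{P_jx}+\|P_jg\|^2-k\big|\le2|s|\sqrt{2t}+2\sqrt{kt}+2t .
\]
Take $t=\log(T/(\eta n))\lesssim h$ and $m=\lceil C'(\sqrt{kt}/\alpha+t/\alpha^2)\rceil$. When $s\ge\sqrt m/2$, the right side is at most $\alpha s^2/3$. In that case $i$ is missed only if the displayed bound fails for $i$ or for at least $n$ other indices. The total error probability is at most $2e^{-cm}+4e^{-t}+4Te^{-t}/n\le10\eta$. \qed

\section*{Appendix C}
\subsection*{Proof of Lemma \ref{lem:geom}}
\emph{Step 1: A tail bound.} We use the classical comparison of Haar and Gaussian matrices \cite{MP}. A Gaussian $k\times k$ matrix has the polar decomposition $G=U|G|$, where $U$ is Haar distributed and independent of $|G|$. By invariance, $\E|G|=\gamma_kI$ for a scalar $\gamma_k$. Since $\E\tr|G|^2=k^2$ and $\E\tr|G|^4=k^2(2k+1)$, H\"older's inequality gives $\gamma_k\ge\sqrt{k/3}$. As $\E[G\mid U]=\gamma_kU$, Jensen's inequality yields
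\[
\E e^{\ip UB}\le\E e^{\ip GB/\gamma_k}\le e^{3\|B\|_F^2/(2k)} .
\]
For a $2k\times2k$ matrix $B$ we have $\ip{R_i}B=\ip{U_i}{B_{21}+B_{12}^\top}$, so $\E e^{\ip{R_i}B}\le e^{3\|B\|_F^2/k}$. By independence and Chernoff's bound, for fixed matrices $B_i$,
\begin{equation}\label{eq:sub}
\Pr\Big(\sum_{i\in J}\ip{R_i}{B_i}>s\Big)\le e^{-ks^2/12}\qquad\text{if }\sum_{i\in J}\|B_i\|_F^2\le1 .
\end{equation}

\emph{Step 2: Matrices with $m$ rows.} Let $F,F'$ be $m\times2k$ matrices of norm at most one. Consider
\begin{equation}\label{eq:three}
\sum_{i\in J}\|FR_iF'^\top\|_F^2,\qquad\sum_{i\in J}\|FR_iF'^\top\|^2,\qquad\sum_{i\in J}\sum_{t=1}^m\ip{f_t}{R_ib_t}^2 .
\end{equation}
Their square roots are the suprema of $\sum_{i\in J}\ip{R_i}{B_i}$ over, respectively,
\begin{align*}
B_i&=F^\top Z_iF',&&\textstyle\sum_i\|Z_i\|_F^2\le1;\\
B_i&=F^\top p_iq_i^\top F',&&\textstyle\sum_i\|p_i\|^2\le1,\quad\max_i\|q_i\|\le1;\\
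B_i&=\textstyle\sum_tz_{it}f_tb_t^\top,&&\textstyle\sum_{i,t}z_{it}^2\le1 .
\end{align*}
In each case $\sum_i\|B_i\|_F^2\le1$. When $F$, $F'$ and $(b_t)$ also vary, each expression is a multilinear form on a product of at most four unit balls of normed spaces. Their total dimension $d_0$ is $4mk+nm^2$ in the first case and at most $4mk+2nm$ in the other two.

Choose a $1/8$-net in each ball, with at most $17^{d_0}$ points in the product. Replacing the arguments one at a time shows that the supremum is at most twice the maximum over the nets. Put $h=\log(eT/n)$. There are at most $e^{nh}$ sets $J$ of size $n$. Apply \eqref{eq:sub} with
\[
s^2=12\,(d_0\log17+nh+mk+n)/k .
\]
For each $(m,n)$ and each of the three cases, the failure probability is at most $e^{-mk-n}$. These probabilities sum to at most $3e^{-k}$. Outside this event, the three quantities in \eqref{eq:three} are bounded by $\Phi_0+Cnm^2/k$, $\Phi_0$ and $\Phi_0$, where $\Phi_0=C(nm+mk+nh)/k$.

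\emph{Step 3: Any number of rows.} Now let $F$ be as in the lemma and put $W=F^\top F$. Since $0\preceq W\preceq I$ and $\tr W\le m$, the matrix $W$ is a convex combination of orthogonal projectors of rank at most $m$. The expression $\|X_i\|_F^2=\tr(WR_iWR_i)$ is linear in each copy of $W$. Thus the first bound of Step 2 gives \eqref{eq:g1}.

Let $\Pi$ project onto the eigenvectors of $W$ with eigenvalues above $1/256$. Its rank is at most $256m$, and $\|F(I-\Pi)\|\le1/16$. Hence $\|X_i\|\le\|\Pi R_i\Pi\|+1/8$. The second bound of Step 2, with $256m$ rows, shows that the left side of \eqref{eq:g2} is at most $256\Phi_0$.

For \eqref{eq:g3}, define $\varphi(f)=\max_{\|b\|\le1}\sum_{i\in J}\ip f{R_ib}^2$, which is the square of a norm. Call a finite family $(f_t)$ admissible if $\sum_tf_tf_t^\top\preceq I$. The third bound of Step 2 says that $\sum_t\varphi(f_t)\le\Phi_0$ for every admissible family of at most $m$ vectors.

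Choose $\min\{m,2k\}$ orthonormal vectors successively, each maximizing $\varphi$ among unit vectors orthogonal to its predecessors. Let $E$ be their span. Their $\varphi$-values sum to at most $\Phi_0$, so $\varphi(f)\le\Phi_0\|f\|^2/m$ for all $f\perp E$.

A theorem of Tomczak-Jaegermann \cite{TJ} states that the $2$-summing norm of an operator of rank at most $m$ is at most twice its value computed with $m$ vectors. Applied to the identity from Euclidean $E$ to $(E,\sqrt\varphi)$, it says that the supremum of $\sum_t\varphi(f_t)$ over all admissible families in $E$ is at most four times the supremum over those with $m$ vectors. The projections $P_Ef_t$ of the rows of $F$ form an admissible family. Therefore
\[
\sum_t\varphi(f_t)\le2\sum_t\varphi(P_Ef_t)+2\sum_t\varphi(f_t-P_Ef_t)\le8\Phi_0+\frac{2\Phi_0}m\|F\|_F^2\le10\Phi_0 .
\]
Taking $C_1=256C$ completes the proof. \qed

\section*{Appendix D}
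\subsection*{Proof of the lower bounds in Theorem \ref{thm:low}}
It suffices to treat $\epsilon=1/2$ and $\delta=1/3$. We choose a small absolute constant $c_1$ first, and then take $c_0$ small and $T_0$ large. Note that $k\ge c_0^{-1}\log T_0$ is then large.

\emph{Step 1: A prior.} Draw $i$ uniformly from $[T]$ and an independent Gaussian vector $p\in\R^k$. Put $\xi=(p,U_ip)$ and $x=\xi/\sqrt k$. Given the union and $i$, we have $\xi\sim\mathcal N(0,I+R_i)$.

By \eqref{eq:chi}, $\Pr(\|x\|<1)\le e^{-k/16}$. For $j\ne i$,
\[
\dist(\xi,\mathcal S_j)^2=\tfrac12\big(\|\xi\|^2-\xi^\top R_j\xi\big),
\]
and $R_j$ is independent of $\xi$. By \eqref{eq:sub}, this is less than $\|\xi\|^2/4$ with probability at most $e^{-k/48}$. Thus $\Pr(x\notin\mathcal X_i)\le Te^{-k/48}\le e^{-k/96}$, on average over the union.

By Markov's inequality, with probability at least $1-Ce^{-ck}$ the union satisfies both Lemma \ref{lem:geom} and $\Pr(x\notin\mathcal X_i\mid\mathcal X)\le1/10$. Fix such a union. A scheme with worst-case error at most $1/3$ succeeds under this prior with probability at least $0.6$. We show that a scheme with too few samples succeeds with probability at most $1/4$. By conditioning on its internal randomness, we may assume that it is deterministic.

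\emph{Step 2: Whitening.} Put $d_t=a_t/\sqrt{2k}$ and $\tau=\sigma/\sqrt2$. Then $\|d_t\|\le1$ and
\[
y_t/\sqrt2=\ip{(d_t,\tau e_t)}{\zeta},\qquad\zeta=(\xi,g)\in\R^{2k+M},
\]
where $g$ is an independent Gaussian vector. Orthonormalize the vectors $(d_t,\tau e_t)$ successively to obtain $q_1,\dots,q_M$. If $\tau=0$ and a vector depends linearly on earlier ones, its sample is redundant and we take $q_t=(0,e_t)$. Put $Y_t=\ip{q_t}\zeta$. The vector $q_t$ is a function of $Y_1,\dots,Y_{t-1}$, and $\hat i$ is a function of $Y_1,\dots,Y_M$.

Let $f_t\in\R^{2k}$ be the first component of $q_t$, and let $F_t$ have rows $f_1,\dots,f_t$. Along every path,
\begin{equation}\label{eq:F}
\|F_M\|\le1,\qquad\|F_M\|_F^2\le M/(1+\tau^2).
\end{equation}
The first bound follows from orthonormality, as does the second when $\tau=0$. For $\tau>0$, let $B$ have rows $d_t$. Then $\|F_M\|_F^2=\tr[(BB^\top+\tau^2I)^{-1}BB^\top]$. The $M$ eigenvalues of $BB^\top$ have mean at most one, and $s\mapsto s/(s+\tau^2)$ is increasing and concave. This proves \eqref{eq:F}.

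Assume from now on that $M\le(1+\tau^2)m$, for an integer $m$ chosen below. Then Lemma \ref{lem:geom} applies to $F_M$.

Write $\Pr_i$ for the law under hypothesis $i$, and $\Pr_0$ for the reference law under which $\xi\sim\mathcal N(0,I)$. Each $q_t$ is determined by earlier observations. By induction, conditioning on $Y_1,\dots,Y_t$ is therefore the same as conditioning the Gaussian vector $\zeta$ on $t$ fixed linear forms. In particular, the $Y_t$ are independent $\mathcal N(0,1)$ variables under $\Pr_0$. Put $X_{i,t}=F_tR_iF_t^\top$. On paths where $\|X_{i,t}\|\le1/4$, multiplying the conditional densities shows that the likelihood ratio of $Y=(Y_1,\dots,Y_t)$ is
\begin{equation}\label{eq:L}
L_{i,t}=\det(I+X_{i,t})^{-1/2}\exp\Big(\tfrac12Y^\top\big[I-(I+X_{i,t})^{-1}\big]Y\Big).
\end{equation}

\emph{Step 3: One round.} Here $X_i=X_{i,M}$ is deterministic. Take
\[
n=\lfloor T/20\rfloor,\qquad m=\big\lfloor c_1\min\{T,\sqrt{k\log T}\}\big\rfloor .
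\]
Then $m\ge1$, $\log(eT/n)\le5$ and $\Phi/n\le1/64$. Put $\kappa=1+C_1m^2/k\le1+\frac12\log T$. By \eqref{eq:g2}, fewer than $n$ indices have $\|X_i\|>1/4$. By \eqref{eq:g1}, fewer than $n$ have $\|X_i\|_F^2>\kappa$. For every remaining index, a Gaussian integral gives
\[
\E_0L_{i,M}^2=\det(I-X_i^2)^{-1/2}\le e^{\kappa}.
\]
By Cauchy--Schwarz, the probability of success is at most
\[
\frac{2n}T+\frac1T\sum_i\sqrt{e^\kappa\Pr\nolimits_0(\hat i=i)}\le\frac1{10}+\sqrt{e^\kappa/T}\le\frac1{10}+\sqrt e\,T^{-1/4}<\frac14 .
\]
This proves \eqref{eq:one}.

\emph{Step 4: A stopped likelihood ratio.} Now let the scheme be adaptive. Define
\[
b_t=\sum_{s<t}Y_sf_s,\qquad\mu_{i,t}=\ip{f_t}{R_ib_t},\qquad V_{i,t}=\|X_{i,t}\|_F^2+\sum_{s\le t}\mu_{i,s}^2 .
\]
For a number $\kappa>0$ chosen below, say that $i$ is \emph{exposed at time $t$} if $V_{i,t}>\kappa$ or $\|X_{i,t}\|>1/4$. Both quantities are nondecreasing in $t$ and are determined by $Y_1,\dots,Y_{t-1}$. Hence the last time $\theta_i\in\{0,\dots,M\}$ at which $i$ is not exposed is a stopping time. We claim that
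\begin{equation}\label{eq:second}
\E_0L_{i,\theta_i}^2\le e^{4\kappa}.
\end{equation}

For a symmetric matrix $X$ with $\|X\|\le1/4$,
\[
I-(I+X)^{-1}=X-X^2(I+X)^{-1}\preceq X,\qquad-\log\det(I+X)\le-\tr X+\|X\|_F^2 .
\]
Let $\lambda_s=\ip{f_s}{R_if_s}$ be the diagonal entries of $X_{i,t}$. For $t\le\theta_i$, \eqref{eq:L} gives
\[
2\log L_{i,t}\le\|X_{i,t}\|_F^2+\sum_{s\le t}\big[2\mu_{i,s}Y_s+\lambda_s(Y_s^2-1)\big].
\]
For a standard normal variable $Y_s$ and $|\lambda|\le1/4$,
\[
\E e^{2\mu Y_s+\lambda(Y_s^2-1)}=\frac{e^{-\lambda}}{\sqrt{1-2\lambda}}\exp\Big(\frac{2\mu^2}{1-2\lambda}\Big)\le e^{4\mu^2+2\lambda^2}.
\]
Consequently,
\[
Z_t=\exp\sum_{s\le\min\{t,\theta_i\}}\big[2\mu_{i,s}Y_s+\lambda_s(Y_s^2-1)-4\mu_{i,s}^2-2\lambda_s^2\big]
\]
is a supermartingale under $\Pr_0$, with $Z_0=1$. Since $\sum_{s\le t}\lambda_s^2\le\|X_{i,t}\|_F^2$, we have $L_{i,\theta_i}^2\le Z_M\exp(4V_{i,\theta_i})\le Z_Me^{4\kappa}$. This proves \eqref{eq:second}.

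Let $\mathcal A_i=\{\theta_i<M\}\cup\{\theta_i=M,\ \hat i=i\}$. This event contains $\{\hat i=i\}$ and is determined at time $\theta_i$. Hence $\Pr_i(\mathcal A_i)=\E_0[L_{i,\theta_i}\mathbf 1_{\mathcal A_i}]$. By \eqref{eq:second} and Cauchy--Schwarz,
\begin{equation}\label{eq:succ}
\frac1T\sum_i\Pr\nolimits_i(\hat i=i)\le e^{2\kappa}\Big(\frac1T\sum_i\Pr\nolimits_0(\mathcal A_i)\Big)^{1/2}.
\end{equation}

\emph{Step 5: The vectors $b_t$ are short.} Put $W_t=F_t^\top F_t$. Under $\Pr_0$, the law of $\xi$ given $Y_1,\dots,Y_t$ is $\mathcal N(b_{t+1},I-W_t)$. Therefore
\[
2^{-k}\,\E_0\big[e^{\|\xi\|^2/4}\mid Y_1,\dots,Y_t\big]=\det(I+W_t)^{-1/2}\exp\Big(\tfrac12b_{t+1}^\top(I+W_t)^{-1}b_{t+1}\Big)
\]
is a positive martingale of mean one. Since $W_t\preceq I$ and $\tr W_t\le m$, it is at least $\exp(\|b_{t+1}\|^2/4-m/2)$. The maximal inequality for nonnegative martingales gives
\begin{equation}\label{eq:b}
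\Pr\nolimits_0\big(\max_t\|b_t\|^2>6m\big)\le e^{-m}.
\end{equation}

\emph{Step 6: Few indices are exposed.} Take
\[
n=\min\{k,\lfloor e^{-9}T\rfloor\},\qquad h=\log(eT/n)\ge10,\qquad m=\lfloor c_1\sqrt{nh}\rfloor,\qquad\kappa=22C_1m^2/n .
\]
If $n=k$, then $h\le2c_0k$. Otherwise $h\le11$ and $n$ is large. In both cases we can ensure that $h/n\le c_1^2/4$, and then $h\le m\le c_1n$. It follows that $\Phi\le3C_1m$. For small $c_1$, we also have $\Phi\le n/64$ and $\kappa\le h/8$.

By \eqref{eq:g2}, fewer than $n$ indices have $\|X_{i,M}\|>1/4$. Suppose that $\max_t\|b_t\|^2\le6m$. Then \eqref{eq:g1} and \eqref{eq:g3} give, for every set $J$ of size $n$,
\[
\sum_{i\in J}V_{i,M}\le\Phi+C_1nm^2/k+6m\Phi\le22C_1m^2=n\kappa .
\]
So fewer than $n$ indices have $V_{i,M}>\kappa$. Counting the output $\hat i$ as well, at most $2n$ of the events $\mathcal A_i$ occur. Together with \eqref{eq:b}, this gives
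\[
\frac1T\sum_i\Pr\nolimits_0(\mathcal A_i)\le\frac{2n}T+e^{-m}\le(2e+1)e^{-h}\le7e^{-h}.
\]
By \eqref{eq:succ}, the probability of success is at most $\sqrt7e^{-h/4}<1/4$.

We conclude that $M_\infty(\mathcal X)>(1+\sigma^2/2)m$. Finally, $nh\ge\Psi(k,T)^2$ if $n=k$, and $nh\ge cT\ge c\Psi(k,T)^2$ otherwise. This proves the lower bound in \eqref{eq:exact}. \qed

\end{document}
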